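\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{{\rm Tr\,}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}
\title[Verification in exit time control problems]{A short proof of verification under strong comparison in stochastic exit time control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a discounted exit time problem for a controlled diffusion with Lipschitz coefficients, a compact action set and bounded continuous rewards. Rokhlin proved that, if the Strong Comparison Result holds for the associated Dirichlet problem, then inside the domain the value function is continuous and equals every viscosity solution. We give a short proof of this theorem in its original generality. We form the smallest closed set that carries all pairs (current state, conditional value), and check by It\^o's formula that its upper and lower boundaries are a viscosity subsolution and a viscosity supersolution. Neither Perron's construction nor measurable selection is needed.
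\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
The usual link between the value function $v$ of a controlled diffusion and the Hamilton-Jacobi-Bellman (HJB) equation is the dynamic programming principle (DPP) for $v$. In exit time problems this link is delicate, because the payoff of a fixed control need not be semicontinuous in the initial point. Such semicontinuity is what the weak DPP of \cite{BouTou11}, \cite{BouNut12} relies on. One can instead use measurable selection on a canonical space \cite{ElKTan13}, \cite{FayZit18}, or first prove that $v$ is continuous, under conditions on the diffusion and the boundary \cite{BucNie14}.

Bayraktar and S\^irbu \cite{BaySir12}, \cite{BaySir13} observed that, when a comparison result is available, it suffices to find a viscosity supersolution $v_-$ and a viscosity subsolution $v_+$ with
\begin{equation} \label{eq:1.1}
v_-\le v\le v_+.
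\end{equation}
They obtained these by a stochastic version of Perron's method. Rokhlin \cite{Rok13} adapted that method to exit times and proved Theorem \ref{th:1} below. His proof, the closest to ours, introduces two classes of stochastic semi-solutions for equations with randomized initial data. It shows that the classes are directed, approximates their envelopes by monotone sequences, applies a Dini argument, and verifies that a locally modified semi-solution remains in its class.

We keep the scheme (\ref{eq:1.1}) and dispense with these steps. Let $V_\tau$ be the best conditional payoff still attainable at a stopping time $\tau$, and let $X_\tau$ be the state at that time. Take the smallest closed set $K$ that almost surely contains each pair $(X_\tau,V_\tau)$, whatever the initial point, the control and $\tau$. We define $v_-$ and $v_+$ as the lower and upper boundaries of $K$. Semicontinuity and (\ref{eq:1.1}) are then immediate. If a viscosity inequality failed at $x_0$, It\^o's formula would keep all the pairs $(X_\tau,V_\tau)$ away from a point of $K$ lying over $x_0$, which is impossible. The same computation covers interior and boundary points.

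Several ingredients are old. The conditional value and its supermartingale property belong to the martingale approach to control of Davis and Varaiya \cite{DavVar73} and El Karoui \cite{ElK81}. This property is an elementary, conditional form of the optimality principle, and we prove it in Lemma \ref{lem:1}. The passage to semicontinuous envelopes is modelled on the half-relaxed limits of Barles and Perthame \cite{BarPer88}, and the exit from a small ball is the customary test function argument, as in \cite{BouTou11}, \cite{BaySir13}. Essential extrema also define the value in \cite{BucLi08}, \cite{BucNie14}, where a separate argument on the Wiener space shows that they are deterministic. The point of the present note is that the set $K$ makes this unnecessary: we derive the viscosity inequalities without knowing that $V_\tau$ is a function of $X_\tau$.

Section \ref{sec:2} states the problem and the theorem. Conditional values are treated in Section \ref{sec:3} and their envelopes in Section \ref{sec:4}. Section \ref{sec:5} completes the proof and records two consequences for the exit from an open set.

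\section{The control problem and the main result}
\label{sec:2}
Fix a probability space with a filtration $\mathbb F=(\mathscr F_t)_{t\ge0}$ satisfying the usual conditions, and an $m$-dimensional $\mathbb F$-Brownian motion $W$. The filtration need not be generated by $W$. Let $\mathcal A$ be the set of progressively measurable processes with values in a non-empty compact set $A\subset\mathbb R^k$. The coefficients $b$, $\sigma$ are continuous on $\mathbb R^d\times A$ and, uniformly in $a\in A$, Lipschitz and of linear growth in $x$. For $\alpha\in\mathcal A$ the equation
$$ dX_s=b(X_s,\alpha_s)\,ds+\sigma(X_s,\alpha_s)\,dW_s,\qquad X_0=x,$$
then has a unique strong solution $X^{x,\alpha}$, whose second moments are bounded on finite time intervals \cite[Chapter 2, Sect.\,5]{Kry80}.

Let $G\subset\mathbb R^d$ be a non-empty open set, possibly unbounded, and let $\widehat G$ be a Borel set with $G\subseteq\widehat G\subseteq\overline G$. For $x\in\overline G$ consider the stopping time
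$$\zeta^{x,\alpha}=\inf\{s\ge0:X^{x,\alpha}_s\notin\widehat G\}.$$
We omit the superscripts $x,\alpha$ when they are clear. By the continuity of paths, $X$ stays in $\overline G$ up to and including time $\zeta$, and $X_\zeta\in\partial G$ on $\{\zeta<\infty\}$. Given $\beta>0$ and bounded continuous functions $f:\overline G\times A\to\mathbb R$, $g:\partial G\to\mathbb R$, put
$$ J(x,\alpha)=\mathsf E\left[\int_0^\zeta e^{-\beta s}f(X_s,\alpha_s)\,ds+e^{-\beta\zeta}g(X_\zeta)\right],\qquad v(x)=\sup_{\alpha\in\mathcal A}J(x,\alpha).$$
Terminal terms are understood to vanish when the terminal time is infinite. The associated Dirichlet problem is
\begin{equation} \label{eq:2.1}
\beta v-H(x,v_x,v_{xx})=0\ \ \text{in } G,\qquad v=g\ \ \text{on }\partial G,
\end{equation}
$$ H(x,p,M)=\max_{a\in A}\left[f(x,a)+b(x,a)\cdot p+\frac12\Tr\bigl(\sigma\sigma^T(x,a)M\bigr)\right].$$
As usual, test functions on $\overline G$ are restrictions of functions from $C^2(\mathbb R^d)$.

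\begin{definition} \label{df:1}
A bounded upper semicontinuous (usc) function $u$ on $\overline G$ is a \emph{viscosity subsolution} of (\ref{eq:2.1}) if, whenever $\varphi$ is a test function and $u-\varphi$ has a local maximum at $x_0$ relative to $\overline G$, either
$$\beta u(x_0)-H(x_0,\varphi_x(x_0),\varphi_{xx}(x_0))\le0,$$
or $x_0\in\partial G$ and $u(x_0)\le g(x_0)$. A bounded lower semicontinuous (lsc) function is a \emph{viscosity supersolution} if the reverse inequalities hold at local minima. A bounded function $u$ is a \emph{viscosity solution} if its usc envelope $u^*$ is a subsolution and its lsc envelope $u_*$ is a supersolution.
\end{definition}

\begin{definition} \label{df:2}
The \emph{Strong Comparison Result} (SCR) holds if on $G$ every viscosity subsolution of (\ref{eq:2.1}) lies below every viscosity supersolution.
\end{definition}

Sufficient conditions for the SCR can be found in \cite{BarBur95}, \cite{BarRou98}.

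\begin{theorem}[Rokhlin \cite{Rok13}] \label{th:1}
In the above setting, suppose that the SCR holds. Then $v$ is continuous on $G$, and every viscosity solution $\tilde v$ of (\ref{eq:2.1}) equals $v$ on $G$.
\end{theorem}

\section{Conditional values}
\label{sec:3}
Relations between random variables are meant almost surely. We use two standard facts. The first is that a family of random variables which is closed under pairwise maxima contains a non-decreasing sequence converging to its essential supremum \cite[Proposition VI-1-1]{Nev75}. The second is the locality of the state equation: for a stopping time $\theta\le\infty$ and $\alpha,\gamma\in\mathcal A$,
\begin{equation} \label{eq:3.1}
\alpha_s=\gamma_s\ \text{ for } s<\theta\quad\Longrightarrow\quad X^{x,\alpha}_{t\wedge\theta}=X^{x,\gamma}_{t\wedge\theta}\ \text{ for all } t.
\end{equation}
Indeed, by the Lipschitz condition $h(t)=\mathsf E|X^{x,\alpha}_{t\wedge\theta}-X^{x,\gamma}_{t\wedge\theta}|^2$ satisfies $h(t)\le C_T\int_0^t h(s)\,ds$ for $t\le T$, so $h=0$ by Gronwall's lemma.

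\begin{definition} \label{df:3}
A \emph{history} is a triple $(x,\alpha,\tau)$, where $x\in\overline G$, $\alpha\in\mathcal A$ and $\tau\le\zeta^{x,\alpha}$ is a bounded stopping time. Let $\mathcal A(\alpha,\tau)$ consist of all $\gamma\in\mathcal A$ with $\gamma_s=\alpha_s$ for $s<\tau$. The \emph{conditional payoff} and the \emph{conditional value} of the history are
\begin{align*}
Y^{x,\alpha}_\tau&=\mathsf E\left[\int_\tau^\zeta e^{-\beta(s-\tau)}f(X_s,\alpha_s)\,ds+e^{-\beta(\zeta-\tau)}g(X_\zeta)\,\Big|\,\mathscr F_\tau\right],\\
V^{x,\alpha}_\tau&=\esssup_{\gamma\in\mathcal A(\alpha,\tau)}Y^{x,\gamma}_\tau.
\end{align*}
\end{definition}

If $\gamma\in\mathcal A(\alpha,\tau)$, then by (\ref{eq:3.1}) the two state processes agree up to time $\tau$. Hence $(x,\gamma,\tau)$ is again a history, and it has the same pair $(X_\tau,V_\tau)$ as $(x,\alpha,\tau)$. Note also that $Y_\tau\le V_\tau$, that both are bounded in absolute value by $C=\|f\|_\infty/\beta+\|g\|_\infty$, and that $Y_\tau=g(X_\tau)$ on the event $\{\tau=\zeta\}\in\mathscr F_\tau$.

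\begin{lemma} \label{lem:1}
Let $(x,\alpha,\tau)$ be a history and let $\rho\in[\tau,\zeta]$ be a bounded stopping time. Then
\begin{align}
Y_\tau&=\mathsf E\left[\int_\tau^\rho e^{-\beta(s-\tau)}f(X_s,\alpha_s)\,ds+e^{-\beta(\rho-\tau)}Y_\rho\,\Big|\,\mathscr F_\tau\right],\label{eq:3.2}\\
V_\tau&\ge\mathsf E\left[\int_\tau^\rho e^{-\beta(s-\tau)}f(X_s,\alpha_s)\,ds+e^{-\beta(\rho-\tau)}V_\rho\,\Big|\,\mathscr F_\tau\right].\label{eq:3.3}
\end{align}
Moreover, $\mathsf E V^{x,\alpha}_0=v(x)$.
\end{lemma}
\begin{proof}
Equality (\ref{eq:3.2}) is the tower property. For $\gamma',\gamma''\in\mathcal A(\alpha,\rho)$ put $\Gamma=\{Y^{x,\gamma'}_\rho\ge Y^{x,\gamma''}_\rho\}\in\mathscr F_\rho$, and let $\gamma$ equal $\gamma'$ on $\Gamma$ and $\gamma''$ off $\Gamma$. As both controls equal $\alpha$ before $\rho$, we have $\gamma\in\mathcal A(\alpha,\rho)$. Taking $\theta=\infty$ on $\Gamma$ and $\theta=\rho$ off $\Gamma$ in (\ref{eq:3.1}) shows that $X^{x,\gamma}=X^{x,\gamma'}$ on $\Gamma$. In the same way $X^{x,\gamma}=X^{x,\gamma''}$ off $\Gamma$. Thus $Y^{x,\gamma}_\rho=Y^{x,\gamma'}_\rho\vee Y^{x,\gamma''}_\rho$.

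Consequently there are $\gamma^n\in\mathcal A(\alpha,\rho)\subseteq\mathcal A(\alpha,\tau)$ with $Y^{x,\gamma^n}_\rho\nearrow V_\rho$. Write (\ref{eq:3.2}) for $\gamma^n$. Its left side is at most $V_\tau$, and its integral term is the same as for $\alpha$. Letting $n\to\infty$ gives (\ref{eq:3.3}). Finally, take $\rho=\tau=0$. Since $\mathcal A(\alpha,0)=\mathcal A$, the same construction gives $\mathsf EV_0=\sup_{\gamma\in\mathcal A}\mathsf EY_0^{x,\gamma}=v(x)$.
\end{proof}

\section{Envelopes of the conditional values}
\label{sec:4}
Let $K\subseteq\overline G\times[-C,C]$ be the closure of the union, over all histories, of the supports of the laws of $(X_\tau,V_\tau)$. Then $(X_\tau,V_\tau)\in K$ almost surely for each history. Taking $\tau=0$, we see that $K$ has a point over every $x\in\overline G$. So we may define
$$ v_-(x)=\min\{c:(x,c)\in K\},\qquad v_+(x)=\max\{c:(x,c)\in K\}.$$

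\begin{lemma} \label{lem:2}
{\rm (i)} The functions $v_\pm$ are bounded, $v_-$ is lsc and $v_+$ is usc. We have $v_-\le v\le v_+$ on $\overline G$, and $v_-(X_\tau)\le V_\tau\le v_+(X_\tau)$ for every history.

{\rm (ii)} Let $B\subset\mathbb R^d$ be open and let $\psi$ be continuous. If $V_\tau\le\psi(X_\tau)$ on $\{X_\tau\in B\}$ for every history, then $v_+\le\psi$ on $B\cap\overline G$. If $V_\tau\ge\psi(X_\tau)$ on $\{X_\tau\in B\}$ for every history, then $v_-\ge\psi$ on $B\cap\overline G$.
\end{lemma}
\begin{proof}
(i) Semicontinuity holds because $K$ is closed and bounded in the last coordinate. The bounds for $V_\tau$ follow from $(X_\tau,V_\tau)\in K$. Those for $v$ follow on taking expectations at $\tau=0$.

(ii) In the first case the open set $\{(y,c):y\in B,\ c>\psi(y)\}$ is null for the law of each pair $(X_\tau,V_\tau)$. It therefore misses all the supports, and hence $K$. The second case is symmetric.
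\end{proof}

The next theorem does not require the SCR.

\begin{theorem} \label{th:2}
The function $v_+$ is a viscosity subsolution of (\ref{eq:2.1}), and $v_-$ is a viscosity supersolution.
\end{theorem}
\begin{proof}
For a test function $\varphi$ put
$$\Phi(y,a)=f(y,a)+b(y,a)\cdot\varphi_x(y)+\frac12\Tr\bigl(\sigma\sigma^T(y,a)\varphi_{xx}(y)\bigr)-\beta\varphi(y),$$
so that $\max_a\Phi(y,a)=H(y,\varphi_x(y),\varphi_{xx}(y))-\beta\varphi(y)$. Given an open ball $B$ and a history, let $D=\overline B\cap\overline G$ and
$$\rho=\inf\{t\ge\tau:X_t\notin B\}\wedge\zeta\wedge(\tau+1),\qquad I=\int_\tau^\rho e^{-\beta(s-\tau)}\Phi(X_s,\alpha_s)\,ds.$$
We work on the event $\{X_\tau\in B\}\in\mathscr F_\tau$. There the path stays in the compact set $D$ during $[\tau,\rho]$, and at least one of the following occurs:
\begin{itemize}
\item[(a)] $X_\rho\in\partial B$;
\item[(b)] $\rho=\zeta$, so that $X_\rho\in\partial G$ and $Y_\rho=g(X_\rho)$;
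\item[(c)] $\rho=\tau+1$.
\end{itemize}
Apply It\^o's formula to $e^{-\beta s}\varphi(X_s)$ on $[\tau,\rho]$. The stochastic integral has a bounded integrand, so its conditional mean is zero. Combining the result with (\ref{eq:3.2}), (\ref{eq:3.3}), we get on $\{X_\tau\in B\}$
\begin{align}
Y_\tau-\varphi(X_\tau)&=\mathsf E\bigl[I+e^{-\beta(\rho-\tau)}(Y_\rho-\varphi(X_\rho))\,\big|\,\mathscr F_\tau\bigr],\label{eq:4.1}\\
V_\tau-\varphi(X_\tau)&\ge\mathsf E\bigl[I+e^{-\beta(\rho-\tau)}(V_\rho-\varphi(X_\rho))\,\big|\,\mathscr F_\tau\bigr].\label{eq:4.2}
\end{align}

\emph{Subsolution.} Suppose that the condition of Definition \ref{df:1} fails for $v_+$ and $\varphi$ at $x_0\in\overline G$. Adding a constant and $|y-x_0|^4$ to $\varphi$, we may assume that $v_+(x_0)=\varphi(x_0)$ and $v_+(y)\le\varphi(y)-|y-x_0|^4$ near $x_0$. The failure means that $\max_a\Phi(x_0,a)<0$ and, if $x_0\in\partial G$, that $g(x_0)<\varphi(x_0)$. Hence there are a ball $B$ centered at $x_0$ and $\eta>0$ such that
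\begin{gather*}
\Phi\le-\eta\ \text{ on } D\times A,\qquad v_+\le\varphi\ \text{ on } D,\\
v_+\le\varphi-\eta\ \text{ on } D\cap\partial B,\qquad g\le\varphi-\eta\ \text{ on } D\cap\partial G.
\end{gather*}
(If $x_0\in G$, we take $B$ so small that $D\cap\partial G$ is empty.)

Consider any history. Since $Y_\rho\le V_\rho\le v_+(X_\rho)$, both summands under the expectation in (\ref{eq:4.1}) are non-positive. One of them is at most $-\eta e^{-\beta}$: the second in cases (a), (b), and the first in case (c). Thus
$$Y_\tau\le\varphi(X_\tau)-\eta e^{-\beta}\quad\text{on }\{X_\tau\in B\}.$$
This applies to all the histories $(x,\gamma,\tau)$, $\gamma\in\mathcal A(\alpha,\tau)$, which share the same $X_\tau$. So $V_\tau$ obeys the same bound. Lemma \ref{lem:2}(ii) gives $v_+(x_0)\le\varphi(x_0)-\eta e^{-\beta}$, a contradiction.

\emph{Supersolution.} Suppose that the condition fails for $v_-$ and $\varphi$ at $x_0\in\overline G$. We may assume that $v_-(x_0)=\varphi(x_0)$ and $v_-(y)\ge\varphi(y)+|y-x_0|^4$ near $x_0$. Now $\Phi(x_0,a)>0$ for some $a\in A$, and $g(x_0)>\varphi(x_0)$ if $x_0\in\partial G$. Choose a ball $B$ centered at $x_0$ and $\eta>0$ such that
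\begin{gather*}
\Phi(\cdot,a)\ge\eta\ \text{ on } D,\qquad v_-\ge\varphi\ \text{ on } D,\\
v_-\ge\varphi+\eta\ \text{ on } D\cap\partial B,\qquad g\ge\varphi+\eta\ \text{ on } D\cap\partial G.
\end{gather*}
Consider any history. Changing its control from time $\tau$ on does not affect $(X_\tau,V_\tau)$, so we may assume that $\alpha_s=a$ for $s\ge\tau$. Since $V_\rho\ge v_-(X_\rho)$, both summands under the expectation in (\ref{eq:4.2}) are non-negative. One of them is at least $\eta e^{-\beta}$: the second in case (a), the second again in case (b), where $V_\rho\ge Y_\rho=g(X_\rho)$, and the first in case (c). Thus
$$V_\tau\ge\varphi(X_\tau)+\eta e^{-\beta}\quad\text{on }\{X_\tau\in B\}.$$
Lemma \ref{lem:2}(ii) gives $v_-(x_0)\ge\varphi(x_0)+\eta e^{-\beta}$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{th:1} and concluding remarks}
\label{sec:5}
\begin{proof}[Proof of Theorem \ref{th:1}]
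Theorem \ref{th:2} and the SCR give $v_+\le v_-$ on $G$. By Lemma \ref{lem:2}(i), $v_-=v=v_+$ on $G$, so $v$ is both lsc and usc there. If $\tilde v$ is a viscosity solution, two more applications of the SCR yield
\[ v=v_+\le\tilde v_*\le\tilde v\le\tilde v^*\le v_-=v\quad\text{on } G. \qedhere\]
\end{proof}

For the remaining two remarks, assume that the SCR holds and that $\widehat G=G$. Then
\begin{equation} \label{eq:5.1}
V_\tau=v(X_\tau)\quad\text{for every history.}
\end{equation}
On $\{X_\tau\in G\}$ this follows from Lemma \ref{lem:2}(i) and the equality $v_-=v=v_+$. On $\{X_\tau\in\partial G\}$ every control from $\mathcal A(\alpha,\tau)$ exits at time $\tau$, so both sides equal $g(X_\tau)$.

First, (\ref{eq:5.1}) shows that $K$ lies in the closure of the graph of $v$, and the histories with $\tau=0$ show that $K$ contains this graph. Hence $v_+=v^*$ and $v_-=v_*$ on all of $\overline G$. By Theorem \ref{th:2}, $v$ itself is a viscosity solution of (\ref{eq:2.1}), including the boundary condition in the sense of Definition \ref{df:1}.

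Second, Lemma \ref{lem:1} with $\tau=0$ and (\ref{eq:5.1}) give
$$ J(x,\alpha)\le\mathsf E\left[\int_0^\rho e^{-\beta s}f(X_s,\alpha_s)\,ds+e^{-\beta\rho}v(X_\rho)\right]\le v(x)$$
for every bounded stopping time $\rho\le\zeta^{x,\alpha}$. Boundedness is removed by passing to the limit along $\rho\wedge n$. Taking either the infimum or the supremum over $\rho$, and then the supremum over $\alpha$, we recover both forms of the DPP obtained in \cite[Section 5]{Rok13}.

\begin{thebibliography}{00}
\bibitem{BarBur95}
Barles G., Burdeau J. The Dirichlet problem for semilinear second-order degenerate elliptic equations and applications to stochastic exit time control problems. Comm. Partial Differential Equations. 20 (1995), 129-178.
\bibitem{BarPer88}
Barles G., Perthame B. Exit time problems in optimal control and vanishing viscosity method. SIAM J. Control Optim. 26 (1988), 1133-1148.
\bibitem{BarRou98}
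Barles G., Rouy E. A strong comparison result for the Bellman equation arising in stochastic exit time control problems and its applications. Comm. Partial Differential Equations. 23 (1998), 1995-2033.
\bibitem{BaySir12}
Bayraktar E., S\^irbu M. Stochastic Perron's method and verification without smoothness using viscosity comparison: the linear case. Proc. Amer. Math. Soc. 140 (2012), 3645-3654.
\bibitem{BaySir13}
Bayraktar E., S\^irbu M. Stochastic Perron's method for Hamilton-Jacobi-Bellman equations. SIAM J. Control Optim. 51 (2013), 4274-4294. arXiv:1212.2170.
\bibitem{BouNut12}
Bouchard B., Nutz M. Weak dynamic programming for generalized state constraints. SIAM J. Control Optim. 50 (2012), 3344-3373. arXiv:1105.0745.
\bibitem{BouTou11}
Bouchard B., Touzi N. Weak dynamic programming principle for viscosity solutions. SIAM J. Control Optim. 49 (2011), 948-962.
\bibitem{BucLi08}
Buckdahn R., Li J. Stochastic differential games and viscosity solutions of Hamilton-Jacobi-Bellman-Isaacs equations. SIAM J. Control Optim. 47 (2008), 444-475.
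\bibitem{BucNie14}
Buckdahn R., Nie T. Generalized Hamilton-Jacobi-Bellman equations with Dirichlet boundary and stochastic exit time optimal control problem. arXiv:1412.0730.
\bibitem{DavVar73}
Davis M.H.A., Varaiya P. Dynamic programming conditions for partially observable stochastic systems. SIAM J. Control. 11 (1973), 226-261.
\bibitem{ElK81}
El Karoui N. Les aspects probabilistes du contr\^ole stochastique. In \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX, Lecture Notes in Math. 876, 73-238, Springer, Berlin, 1981.
\bibitem{ElKTan13}
El Karoui N., Tan X. Capacities, measurable selection and dynamic programming. Part II: application in stochastic control problems. arXiv:1310.3364.
\bibitem{FayZit18}
Fayvisovich R., \v Zitkovi\'c G. A framework for the dynamic programming principle and martingale-generated control correspondences. arXiv:1801.10218.
\bibitem{Kry80}
Krylov N.V. Controlled diffusion processes. Springer, New York, 1980.
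\bibitem{Nev75}
Neveu J. Discrete-parameter martingales. North-Holland, Amsterdam, 1975.
\bibitem{Rok13}
Rokhlin D.B. Verification by stochastic Perron's method in stochastic exit time control problems. arXiv:1310.8411.
\end{thebibliography}
\end{document}
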